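\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\Set}[1]{\mathcal{#1}}
\newcommand{\RV}[1]{\mathrm{#1}}
\newcommand{\A}{\Set{A}}
\newcommand{\Ac}{\Set{A}^c}
\newcommand{\X}{\Set{X}}
\newcommand{\Y}{\Set{Y}}
\newcommand{\St}{\Set{S}}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\alt}{\mathrm{alt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Price of Alternating Relays: Sharp High-SNR Factors $9/8$ for Two Relays and $4$ for Generic Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much rate can be lost when half-duplex relays transmit alternately, as they do in the mixed protocol of Rost and Fettweis. In a single-antenna Gaussian network with $N$ relays and arbitrary topology and link strengths, the relays can be split into two alternating groups that achieve a quarter of the full-duplex capacity, less $O(N\log N+\log(1/\delta))$ bits. This holds for all channel phases outside a set of probability $\delta$, and the groups are found efficiently. The factor is sharp even against half-duplex operation: on networks with nine relays, a third listen/transmit state multiplies the best two-state rate by a factor arbitrarily close to four. Finally, for two relays and all channel gains, alternation achieves $8/9$ of the half-duplex capacity less nine bits, and $8/9$ is sharp as well.
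\end{abstract}

\section{Introduction}
Wireless networks often contain many nodes that could assist a given source and destination. The study of such \emph{relay nodes} began with \cite{vdM} and \cite{CoverElGamal}. Most radios cannot listen while they transmit, so a relaying protocol must also specify a \emph{schedule}, which says who transmits when. Cut-set bounds for fixed schedules were given in \cite{Khojastepour}, and data-dependent schedules were introduced in \cite{Kramer}.

The simplest useful schedule has two phases, between which every relay changes its role. For two relays this \emph{alternating} operation appears in \cite{Oechtering,Rankov,Xue}. Rost and Fettweis \cite[Sec.~V]{RF} combine it with decode-and-forward at one relay and compress-and-forward at the other, in the presence of direct and inter-relay links. They also consider multihopping in which each node occupies only a $1/k$ share of the resources \cite[Sec.~III-C]{RF}. Their numerical study \cite{RF2} finds the alternating protocol close to the cut-set bound for some relay positions. On the other hand, Bagheri, Motahari and Khandani \cite{Bagheri} showed that alternation can be an unbounded number of bits from capacity, even in the two-relay diamond network. This leaves the question of the \emph{factor} by which alternating protocols can be improved.

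For Gaussian networks with $N$ relays, fixed schedules reach capacity to within $O(N)$ bits \cite{Ozgur,CTKS}, and $N+1$ of the $2^N$ listen/transmit states suffice for this \cite{CTK}. Less is known about two states. In a layered network the layers can take turns. In a diamond network the best single relay retains at least a quarter of the approximate half-duplex capacity \cite{Jain}. For an arbitrary topology one can alternate along a single route, but the best route may carry only a fraction of order $1/N$ of the full-duplex capacity \cite{Ezzeldin}. We know of no earlier two-state guarantee for arbitrary topologies with a fraction independent of $N$.

We give such a guarantee with the best possible constant. Section~\ref{sec:model} introduces the model. Section~\ref{sec:general} constructs $k$ groups of relays which, transmitting in turn, retain the fraction $(k-1)/k^2$ of the full-duplex capacity, up to an additive term that does not grow with the link strengths when the phases are generic. For $k=2$ this is a quarter. Section~\ref{sec:nine} shows that a quarter cannot be improved, even if the comparison is with three-state half-duplex operation. Section~\ref{sec:two} returns to the two-relay setting of \cite{RF}, where the sharp fraction is $8/9$ and no assumption on the phases is needed. Because of their additive terms, the Gaussian results are statements about high signal-to-noise ratio (SNR).

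\section{Network model, notation and definitions}\label{sec:model}
We write $[a;b]=\{a,\dots,b\}$, take logarithms to base two, and denote the conjugate transpose by $^*$. The node set $\Set{V}=[0;N+1]$ consists of the source $s=0$, the relays $\Set{R}=[1;N]$ and the destination $d=N+1$. A listening node $v$ observes
\begin{equation*}
\RV{Y}_v=\sum_{u\text{ transmitting}}h_{uv}\RV{X}_u+\RV{Z}_v,
\end{equation*}
where the noises are independent $\mathcal{CN}(0,1)$ variables. A transmitting relay observes nothing. Each node has average power at most one. The gains $h_{uv}\in\mathbb{C}$ are constant and known to all nodes, with $h_{uu}=h_{us}=h_{du}=0$. We call $\log(1+|h_{uv}|^2)$ the \emph{strength} of the link $(u,v)$. The source may always transmit and the destination always listens. Relays are strictly causal, and achievable rates are defined as usual \cite{ElGamalKim}.

\begin{definition}
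A \emph{state} is the set $\St\subseteq\Set{R}$ of transmitting relays, and a \emph{schedule} is a probability vector $\lambda=(\lambda_\St)$. Let $C(\lambda)$ be the supremum of the rates achievable with state sequences that are fixed in advance and whose frequencies tend to $\lambda$. Let $C_q$ be the supremum of $C(\lambda)$ over schedules with at most $q$ states. Let $C_\HD$ be the capacity when the states may also depend on the data, and $C_\FD$ the capacity with full-duplex relays.
\end{definition}

\begin{definition}
A \emph{$k$-rotation} partitions $\Set{R}$ into $k$ groups, some possibly empty, and uses each group as the state for a fraction $1/k$ of the time.
\end{definition}

Clearly $C_2\le C_3\le C_\HD\le C_\FD$. A relay that has the same role in both states of a two-state schedule is useless. Hence $C_2$ is the best rate of two alternating groups, over all phase lengths and all codes.

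For disjoint $\X,\Y\subseteq\Set{V}$ let $H=(h_{uv})_{v\in\Y,u\in\X}$ and
\begin{equation*}
\rho(\X,\Y)=\log\det(I+HH^*),
\end{equation*}
with $\rho=0$ if either set is empty. By the Cauchy--Binet formula, $\det(I+HH^*)$ is one plus the sum of the squared moduli of all minors of $H$. In particular $\rho$ is nondecreasing in both sets. A \emph{cut} is a set $\A\subseteq\Set{V}$ with $s\in\A$ and $d\notin\A$. We put
\begin{align*}
g(\A,\St)&=\rho\bigl(\A\cap(\St\cup\{s\}),\,\Ac\setminus\St\bigr),\\
G(\lambda)&=\min_{\A}\sum_{\St}\lambda_\St\, g(\A,\St).
\end{align*}
We will use that every Hermitian $M\succeq I$ satisfies
\begin{equation}
\det(I+HMH^*)\le\det M\cdot\det(I+HH^*).\label{eq:det}
\end{equation}
Indeed, the left side equals $\det(I+M^{1/2}H^*HM^{1/2})$, and replacing $I$ by $M$ in this expression gives the right side.

Bounds of the following kind are well known \cite{ADT,NNC,Ozgur,CTKS}. We include a derivation to fix the constants.

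\begin{lemma}\label{lem:gap}
For all channel gains and all schedules $\lambda$,
\begin{align}
|C(\lambda)-G(\lambda)|&\le N+1,\label{eq:fixed}\\
C_\HD&\le\max_{\lambda'} G(\lambda')+2N+1,\label{eq:hd}\\
C_\FD&\le\min_\A\rho(\A,\Ac)+N+1.\label{eq:fd}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\RV{Q}$ be a time-sharing variable. With inputs that are independent given $\RV{Q}$, and local quantizations $\hat{\RV{Y}}_v$, noisy network coding \cite[Thm.~1]{NNC} achieves every rate below the minimum over cuts of
\begin{multline*}
\mathrm{I}(\RV{X}_\A;\hat{\RV{Y}}_{\Ac},\RV{Y}_d\,|\,\RV{X}_{\Ac},\RV{Q})\\
-\mathrm{I}(\RV{Y}_\A;\hat{\RV{Y}}_\A\,|\,\RV{X}_{\Set{V}},\hat{\RV{Y}}_{\Ac},\RV{Y}_d,\RV{Q}).
\end{multline*}
Take the state as $\RV{Q}$, use $\mathcal{CN}(0,1)$ inputs, and let each listener add independent $\mathcal{CN}(0,1)$ quantization noise. The first term is at least $\sum_\St\lambda_\St g(\A,\St)-|\Ac|$, and the second is at most $|\A|-1$. Hence $C(\lambda)\ge G(\lambda)-(N+1)$.

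The upper bounds follow from the cut-set bound \cite{ElGamalKim}. Suppose that in state $\St$ the transmitters in $\A$ have second-moment matrix $P$. The contribution of this state is at most $\log\det(I+HPH^*)$. By (\ref{eq:det}) with $M=I+P$ and Hadamard's inequality, this is at most $g(\A,\St)+\sum_u\log(1+P_{uu})$. By Jensen's inequality the last sum averages to at most $N+1$. This proves (\ref{eq:fixed}), and the same calculation without states proves (\ref{eq:fd}). For data-dependent schedules, the role of each relay is part of its input \cite{Kramer}. By the chain rule, the cut value exceeds its value conditioned on the state by at most the entropy of the state. This is at most $N$, which gives (\ref{eq:hd}).
\end{IEEEproof}

\section{Alternating protocols for $N$ relays}\label{sec:general}
The two groups must serve all cuts at once. A random split fails badly in this respect: it disconnects a line of $N$ relays with probability $1-2^{1-N}$. Our protocol is therefore built in two steps. We first replace the network by an ordinary flow that respects the broadcast and interference constraints in every state. We then choose the groups by a local search on this flow.

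\subsection{From channel gains to a flow}
Assign to each link the integer weight
\begin{equation*}
n_{uv}=\bigl\lfloor\log\max\{1,|h_{uv}|^2\}\bigr\rfloor,
\end{equation*}
and let $n_{\max}$ be the largest weight. For disjoint $\X,\Y$, let $\mu(\X,\Y)$ be the largest total weight of a matching from $\X$ to $\Y$. Egerv\'ary's theorem \cite[Ch.~17]{Schrijver} states that there are nonnegative integers $z_t$, $t\in\X\cup\Y$, with
\begin{equation}
z_u+z_v\ge n_{uv}\ \ (u\in\X,\,v\in\Y),\quad \sum_t z_t=\mu(\X,\Y).\label{eq:cover}
\end{equation}
The connection between matchings and high-SNR cut values is taken from \cite{CTKS}. A matching can overestimate $\rho$ when the terms of a determinant cancel. We measure this by the \emph{cancellation loss}
\begin{equation}
\gamma=\max_{\X\cap\Y=\emptyset}\bigl(\mu(\X,\Y)-\rho(\X,\Y)\bigr)\ \ge 0.\label{eq:gamma}
\end{equation}

For a function $f$ on ordered pairs of distinct nodes, write $f(\X,\Y)=\sum_{u\in\X,v\in\Y}f(u,v)$. We call $f\ge0$ a \emph{flow of value $F\ge0$} if
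\begin{equation}
f(\A,\Ac)-f(\Ac,\A)=F\quad\text{for every cut }\A.\label{eq:flow}
\end{equation}
The next construction uses the signal levels of the deterministic model \cite{ADT}. Related flows on signal levels appear in \cite{Amaudruz,Goemans}.

\begin{lemma}\label{lem:flow}
There is an integer flow $f$ of value $F=\min_\A\mu(\A,\Ac)$ such that
\begin{equation}
f(\X,\Y)\le\mu(\X,\Y)\quad\text{for all disjoint }\X,\Y.\label{eq:dominated}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Give each node $u$ the \emph{ports} $u_i^+$ and $u_i^-$, $i\in[1;n_{\max}]$. Form a directed graph on the nodes and ports with all arcs $u\to u_i^+$ and $v_j^-\to v$, and with an arc
\begin{equation*}
u_i^+\to v_j^-\quad\text{whenever } i+j=n_{uv}+1.
\end{equation*}
The link $(u,v)$ thus yields $n_{uv}$ paths of three arcs from $u$ to $v$, no two of which share a port.

Let $\Set{P}$ be a set of ports whose removal separates $d$ from $s$. The nodes of $\Set{V}$ that remain reachable from $s$ form a cut $\A$. A maximum-weight matching from $\A$ to $\Ac$ yields $\mu(\A,\Ac)$ port-disjoint paths from $\A$ to $\Ac$. Each of them meets $\Set{P}$, so $|\Set{P}|\ge F$. By the integral max-flow min-cut theorem, with capacity one on the ports and no other restriction, there are $F$ port-disjoint paths from $s$ to $d$.

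Let $f(u,v)$ count the arcs of the form $u_i^+\to v_j^-$ on these paths. Each path leaves a cut once more often than it enters it, which gives (\ref{eq:flow}).

For (\ref{eq:dominated}), take $z$ as in (\ref{eq:cover}). An arc $u_i^+\to v_j^-$ with $u\in\X$ and $v\in\Y$ has $i\le z_u$ or $j\le z_v$, since otherwise $i+j\ge n_{uv}+2$. So all these arcs meet a fixed set of at most $\mu(\X,\Y)$ ports. Each port is used at most once, and (\ref{eq:dominated}) follows.
\end{IEEEproof}

\subsection{Choice of the groups}
Fix $k\ge2$. For a coloring $c:\Set{V}\to\mathbb{Z}_k$, let $f_c(u,v)=f(u,v)$ if $c(u)\ne c(v)$, and $f_c(u,v)=0$ otherwise. Let $\Phi(c)=\sum_{u,v}f_c(u,v)$.

In an undirected graph, a two-coloring that maximizes the number of bichromatic edges keeps half of every cut \cite{Thomassen}. We borrow the recoloring argument behind this fact. It controls only the sum of the two directions across a cut, but (\ref{eq:flow}) allows us to isolate the forward direction.

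\begin{lemma}\label{lem:color}
For every flow $f$ of value $F$ there is a coloring $c:\Set{V}\to\mathbb{Z}_k$ with
\begin{equation}
f_c(\A,\Ac)\ge\frac{k-1}{k}F\quad\text{for every cut }\A.\label{eq:color}
\end{equation}
More precisely, if a coloring violates (\ref{eq:color}) at $\A$, then adding a suitable constant to all colors in $\A$ increases $\Phi$.
\end{lemma}
\begin{IEEEproof}
Adding $j\in\mathbb{Z}_k$ to the colors in $\A$ affects $f_c$ only on pairs with exactly one node in $\A$. Each such pair is bichromatic for $k-1$ of the $k$ values of $j$. Put $b=f(\Ac,\A)$, so that $f(\A,\Ac)=F+b$. If no $j$ increases $\Phi$, then $j=0$ is at least as good as the average:
\begin{equation*}
f_c(\A,\Ac)+f_c(\Ac,\A)\ge\frac{k-1}{k}(F+2b).
\end{equation*}
Since $f_c(\Ac,\A)\le b$, we obtain
\begin{equation*}
f_c(\A,\Ac)\ge\frac{k-1}{k}F+\frac{k-2}{k}\,b\ge\frac{k-1}{k}F.
\end{equation*}
This proves the second claim. The first follows by taking a coloring that maximizes $\Phi$.
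\end{IEEEproof}

\subsection{Achievable rates}
The protocol is now as follows. Compute the flow of Lemma~\ref{lem:flow} and a coloring as in Lemma~\ref{lem:color}. In phase $j\in\mathbb{Z}_k$ the relays of color $j$ transmit and all other relays listen. The nodes use noisy network coding. With
\begin{equation*}
\Delta_N=\tfrac14(N+2)\bigl(5+\log(N+2)\bigr)
\end{equation*}
we obtain the following result.

\begin{theorem}\label{thm:main}
For every Gaussian network with $N$ relays and cancellation loss $\gamma$, and every $k\ge2$, there is a $k$-rotation $\lambda$ with
\begin{equation}
C(\lambda)\ge\frac{k-1}{k^2}\,C_\FD-\gamma-\Delta_N.\label{eq:main}
\end{equation}
The groups depend only on the weights $n_{uv}$ and can be computed from them in time polynomial in $N$, $k$ and $n_{\max}$.
\end{theorem}
\begin{IEEEproof}
Let $\Set{V}_j=c^{-1}(j)$ and $\St_j=\Set{V}_j\cap\Set{R}$. By the monotonicity of $\rho$, (\ref{eq:gamma}) and (\ref{eq:dominated}), every cut satisfies
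\begin{align*}
g(\A,\St_j)&\ge\rho(\A\cap\Set{V}_j,\Ac\setminus\Set{V}_j)\\
&\ge f(\A\cap\Set{V}_j,\Ac\setminus\Set{V}_j)-\gamma.
\end{align*}
The flow terms sum over $j$ to $f_c(\A,\Ac)$. Averaging over $j$ and using (\ref{eq:color}) and (\ref{eq:fixed}) gives
\begin{equation}
C(\lambda)\ge\frac{k-1}{k^2}F-\gamma-(N+1).\label{eq:rateF}
\end{equation}

It remains to compare $F$ with $C_\FD$. Take a cut with $\mu(\A,\Ac)=F$, and take $z$ as in (\ref{eq:cover}) for $(\A,\Ac)$. Write the channel matrix of this cut as $H=D'BD$, where $D$ and $D'$ are diagonal with entries $2^{z_u/2}$ and $2^{z_v/2}$. Since $|h_{uv}|^2\le2^{n_{uv}+1}$, all entries of $B$ have squared modulus at most two. Applying (\ref{eq:det}) to the columns and then to the rows gives
\begin{equation*}
\rho(\A,\Ac)\le F+\log\det(I+BB^*).
\end{equation*}
The smaller dimension of $B$ is at most $(N+2)/2$ and the larger is at most $N+1$. Hadamard's inequality, applied to the smaller of $I+BB^*$ and $I+B^*B$, bounds the last term by $\frac{N+2}{2}\log(2N+3)\le(N+2)\log(N+2)$. Hence (\ref{eq:fd}) yields
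\begin{equation*}
C_\FD\le F+(N+2)\log(N+2)+N+1.
\end{equation*}
Inserting this into (\ref{eq:rateF}) and using $(k-1)/k^2\le1/4$ proves (\ref{eq:main}).

The flow $f$ requires one maximum-flow computation on the graph of Lemma~\ref{lem:flow}. To find $c$, start with any coloring and compute a minimum cut for the capacities $f_c$. If it violates (\ref{eq:color}), apply the best of the $k$ shifts on this cut and repeat. Each round increases the integer $\Phi$, which never exceeds $(N+1)n_{\max}$. This bounds the number of rounds.
\end{IEEEproof}

The proof uses the source only in the phase of its own color. The guarantee therefore also holds when every node, including the source, is confined to a $1/k$ share of the resources, as in the multihopping example of \cite{RF}.

Theorem~\ref{thm:main} is useful when $\gamma$ is small. We now show that this is the case for most phases, however strong or unbalanced the links are.

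\begin{corollary}[to Theorem~\ref{thm:main}]\label{cor:phases}
Fix arbitrary magnitudes $|h_{uv}|$ and $\delta\in(0,1)$. Draw the phases of the gains independently and uniformly, once for all time. With probability at least $1-\delta$,
\begin{equation*}
C_2\ge\tfrac14C_\FD-\Delta_N-9(N+2)-4\log(1/\delta).
\end{equation*}
This rate is achieved by a $2$-rotation that depends only on the magnitudes.
\end{corollary}
\begin{IEEEproof}
For complex $a\ne0$ and $b$ there is an angle $\theta_0$ with $|ae^{\mathrm{i}\theta}+b|\ge|a|\,|\sin(\theta-\theta_0)|$ for all $\theta$. Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, a uniform $\theta$ satisfies
\begin{equation}
\mathbb{E}\,|ae^{\mathrm{i}\theta}+b|^{-1/2}\le2|a|^{-1/2}.\label{eq:moment}
\end{equation}

Fix disjoint $\X,\Y$ and a matching $(u_1,v_1),\dots,(u_m,v_m)$ of weight $\mu=\mu(\X,\Y)$ in which all weights are positive. Then $m\le(N+2)/2$ and $\prod_j|h_{u_jv_j}|^2\ge2^\mu$. Let $T_j$ be the determinant of $(h_{u_iv_l})_{i,l\le j}$, with $T_0=1$. We have $T_j=h_{u_jv_j}T_{j-1}+E_j$, where neither $T_{j-1}$ nor $E_j$ involves $h_{u_jv_j}$. Applying (\ref{eq:moment}) to the phase of $h_{u_jv_j}$ gives, by induction,
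\begin{equation*}
\mathbb{E}\,|T_m|^{-1/2}\le2^m\prod_j|h_{u_jv_j}|^{-1/2}\le2^{m-\mu/4}.
\end{equation*}
As $\rho(\X,\Y)\ge\log|T_m|^2$, Markov's inequality shows that $\rho(\X,\Y)<\mu-t$ has probability at most $2^{m-t/4}$. There are $3^{N+2}$ pairs of disjoint sets, so
\begin{equation*}
\Pr\{\gamma>t\}\le(3\sqrt2)^{N+2}\,2^{-t/4}.
\end{equation*}
Since $4\log(3\sqrt2)<9$, this is at most $\delta$ for $t=9(N+2)+4\log(1/\delta)$. Now apply Theorem~\ref{thm:main} with $k=2$.
\end{IEEEproof}

For discrete memoryless networks without interference, the additive term disappears and routing suffices.

\begin{corollary}[to Lemma~\ref{lem:color}]\label{cor:links}
Let the links be independent discrete memoryless channels with separate inputs and outputs, where $(u,v)$ operates whenever $u$ transmits and $v$ listens. Then some $k$-rotation achieves $\frac{k-1}{k^2}C_\FD$. In particular, $C_2\ge C_\FD/4$.
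\end{corollary}
\begin{IEEEproof}
Let $f$ be a maximum flow for the link capacities. Its value $F$ is at least $C_\FD$ by the cut-set bound. Color the nodes by Lemma~\ref{lem:color}. Every bichromatic link operates for at least a fraction $1/k$ of the time, so a point-to-point code on $(u,v)$ supports the rate $f_c(u,v)/k$. By (\ref{eq:color}) and the max-flow min-cut theorem, these rates allow us to route $\frac{k-1}{k^2}F$.
\end{IEEEproof}

\section{A worst-case network with nine relays}\label{sec:nine}
The previous section compared two states with full-duplex operation. One might expect a larger fraction in the comparison with $C_\HD$. We now show that there is none, even in the comparison with $C_3$.

\begin{figure}
\centering
\begin{tikzpicture}[x=0.98cm,y=0.9cm,>=stealth,
  every node/.style={circle,draw,inner sep=0pt,minimum size=4.2mm,font=\small}]
\node (s) at (0,0) {$s$};
\node (r1) at (1,0) {$1$};
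\node (r2) at (2.5,0.8) {$2$};
\node (r3) at (1.9,-0.8) {$3$};
\node (r4) at (3.1,-0.8) {$4$};
\node (r5) at (4,0) {$5$};
\node (r6) at (5.5,0.8) {$6$};
\node (r7) at (4.9,-0.8) {$7$};
\node (r8) at (6.1,-0.8) {$8$};
\node (r9) at (7,0) {$9$};
\node (d) at (8,0) {$d$};
\foreach \a/\b in {s/r1,r1/r3,r2/r5,r4/r5,r5/r6,r5/r7,r8/r9,r9/d}
  \draw[->,thick] (\a)--(\b);
\foreach \a/\b in {r1/r2,r3/r4,r6/r9,r7/r8}
  \draw[->,dashed] (\a)--(\b);
\end{tikzpicture}
\caption{The network of Theorem~\ref{thm:nine}. Dashed links have strength $w$ and solid links have strength $Kw$.}
\label{fig:nine}
\end{figure}

Consider Fig.~\ref{fig:nine}, with parameters $w>0$ and $K\ge1$. The \emph{weak} links $(1,2)$, $(3,4)$, $(6,9)$ and $(7,8)$ have strength $w$. The \emph{strong} links $(s,1)$, $(1,3)$, $(2,5)$, $(4,5)$, $(5,6)$, $(5,7)$, $(8,9)$ and $(9,d)$ have strength $Kw$. All other gains are zero.

Each half of the network offers one route with two hops and one with three. An alternating schedule can use only one of them, which costs a factor of two. Moreover, the left half needs relay~$5$ to transmit most of the time, while the right half needs it to listen most of the time. This costs another factor of two.

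\begin{theorem}\label{thm:nine}
For every choice of phases, the network in Fig.~\ref{fig:nine} satisfies
\begin{equation*}
C_2\le\frac w2+10\qquad\text{and}\qquad C_3\ge\frac{2Kw}{K+10}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For the lower bound, divide the time into $K+10$ equal units. Use the state $\{1,3,6,7\}$ for $K$ units. The four weak links then operate simultaneously without interference. Use the state $\{2,4,8\}$ for five units: two for $(s,1)$ and one each for $(2,5)$, $(4,5)$ and $(8,9)$. Use the state $\{1,5,9\}$ for five units: two for $(9,d)$ and one each for $(1,3)$, $(5,6)$ and $(5,7)$. In these last ten units, all transmitters except the one being served send zero. Point-to-point codes now support the rate $Kw/(K+10)$ on each link between relays, and twice this rate on $(s,1)$ and $(9,d)$. Routing gives the claimed rate.

For the upper bound, let $\lambda$ have at most two states. Let $\tau_{uv}$ be the fraction of time in which $u$ transmits and $v$ listens. Hadamard's inequality implies
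\begin{equation*}
\rho(\X,\Y)\le\sum_{u\in\X,v\in\Y}\log(1+|h_{uv}|^2).
\end{equation*}
Hence $G(\lambda)$ is at most the minimum cut, and thus the maximum flow, for the capacities $\tau_{uv}\log(1+|h_{uv}|^2)$.

Suppose that this flow is positive, and decompose it into paths. Every relay on one of these paths listens in one state and transmits in the other. Consecutive relays on a path transmit in different states. All paths contain the relays $1$, $5$ and $9$. Let $p$ be the fraction of time in which relay~$5$ transmits.

The route $1,2,5$ requires relays $1$ and $5$ to transmit in the same state, whereas $1,3,4,5$ requires different states. So only one of them carries flow. In either case, the sender of its weak link transmits in the same state as relay~$5$. The flow is therefore at most $pw$.

In the same way, only one of the routes $5,6,9$ and $5,7,8,9$ carries flow. Here the sender of the weak link transmits when relay~$5$ listens, so the flow is at most $(1-p)w$. Thus $G(\lambda)\le w/2$, and (\ref{eq:fixed}) completes the proof.
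\end{IEEEproof}

Letting first $w$ and then $K$ grow shows that no bound of the form $C_2\ge\eta\,C_3-\mathrm{const}$ holds with $\eta>1/4$. Adding isolated relays extends this to every $N\ge9$. Since the phases are arbitrary, the constant in Corollary~\ref{cor:phases} is sharp, whether the benchmark is $C_\FD$, $C_\HD$ or $C_3$. With independent links of capacities $w$ and $Kw$, the same proof gives $C_2\le w/2$ and the same bound on $C_3$. So Corollary~\ref{cor:links} is also sharp for $k=2$.

\section{Alternating transmission for two relays}\label{sec:two}
Finally, we consider $N=2$ with arbitrary direct and inter-relay links. The mixed protocol of \cite{RF} uses the schedule $\lambda^p$, which spends a fraction $p$ of the time in state $\{1\}$ and the remainder in state $\{2\}$. Let
\begin{equation*}
C_\alt=\sup_{p\in[0,1]}C(\lambda^p).
\end{equation*}
No refinement of the coding in that protocol can exceed $C_\alt$. The next theorem determines how much more can be gained by changing the schedule.

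\begin{theorem}\label{thm:two}
Every Gaussian network with two relays satisfies
\begin{equation}
C_\alt\ge\tfrac89\,C_\HD-9.\label{eq:two}
\end{equation}
Conversely, for all $w>0$ and $K>2$ there is such a network with
\begin{equation}
C_\alt\le\tfrac43w+3,\qquad C_3\ge\tfrac32\bigl(1-\tfrac2K\bigr)w-3.\label{eq:twosharp}
\end{equation}
Hence $8/9$ cannot be increased for any additive constant.
\end{theorem}
\begin{IEEEproof}
Put $e=\rho(\{s\},\{d\})$. For $i\in\{1,2\}$ define the nonnegative numbers
\begin{align*}
a_i&=\rho(\{s\},\{i,d\})-e,\\
b_i&=\rho(\{s,i\},\{d\})-e,\\
D_i&=\rho(\{s,i\},\{3-i,d\})-e.
\end{align*}
With independent $\mathcal{CN}(0,1)$ inputs in state $\{1\}$, the chain rule gives
\begin{equation*}
D_1+e\ge\mathrm{I}(\RV{X}_1;\RV{Y}_d)+\mathrm{I}(\RV{X}_s;\RV{Y}_2,\RV{Y}_d|\RV{X}_1)=b_1+a_2+e.
\end{equation*}
Together with the symmetric statement, this reads
\begin{equation}
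D_1\ge a_2+b_1,\qquad D_2\ge a_1+b_2.\label{eq:uncross}
\end{equation}
The following table lists $g(\A,\St)-e$, with cuts as rows and states as columns:
\begin{equation*}
\begin{array}{c|cccc}
 & \{1\} & \{2\} & \emptyset & \{1,2\}\\\hline
\{s\} & a_2 & a_1 & \max_i a_i & 0\\
\{s,1\} & D_1 & 0 & a_2 & b_1\\
\{s,2\} & 0 & D_2 & a_1 & b_2\\
\{s,1,2\} & b_1 & b_2 & 0 & \max_i b_i
\end{array}
\end{equation*}
All entries are exact except the two maxima, which are too small by at most one bit.

Let $R=\max_pG(\lambda^p)-e\ge0$. We claim that some convex combination of the rows has all four entries at most $9R/8$. The claim implies $G(\lambda)\le\frac98(R+e)+1$ for every $\lambda$. Lemma~\ref{lem:gap} then gives $C_\HD\le\frac98(C_\alt+3)+6$, and (\ref{eq:two}) follows.

\emph{Reduction to two rows.} By the minimax theorem, some convex combination of the rows has its first two entries at most $R$. By (\ref{eq:uncross}), these entries do not increase if we move equal weights from the rows $\{s,1\}$ and $\{s,2\}$ to the rows $\{s\}$ and $\{s,1,2\}$. After relabeling the relays if necessary, we may thus assume that row $\{s,2\}$ has weight zero.

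The first two entries of the other three rows are three points in the plane. Move our combination within their convex hull as far as possible in the direction $(-1,-1)$. It then lies on a segment between two of the points. So a combination of just two of these rows has its first two entries at most $R$.

If these rows are $\{s\}$ and $\{s,1,2\}$, then on them each of the last two columns is dominated entrywise by one of the first two. The claim follows in this case.

\emph{The remaining cases.} Otherwise the first row is $\{s\}$ or $\{s,1,2\}$, and the second is $\{s,1\}$. Put $(\alpha,\beta,\alpha')=(a_2,a_1,b_1)$ in the former case and $(b_1,b_2,a_2)$ in the latter. On these two rows, the first two columns are $(\alpha,D_1)$ and $(\beta,0)$. The other two are $(\max\{\alpha,\beta\},\alpha)$ and $(0,\alpha')$, in some order. By (\ref{eq:uncross}), $D_1\ge\alpha+\alpha'$. If $\beta\le\alpha$, both of these are dominated by the first column, and we are done.

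So let $x=\beta-\alpha>0$ and $y=D_1-\alpha\ge0$. Average the first two columns with weights proportional to $\beta$ and $y$. Both entries of the average equal
\begin{equation*}
R_0=\frac{(\alpha+x)(\alpha+y)}{\alpha+x+y}=\alpha+\frac{xy}{\alpha+x+y}.
\end{equation*}
Our combination of rows is at most $R$ on each of these columns, so $R_0\le R$.

Now combine the two rows with new weights proportional to $y$ and $x$. On the columns $(\alpha,D_1)$ and $(\beta,\alpha)$, which dominate the other two, this gives the value $R_1=\alpha+xy/(x+y)$. The inequality of arithmetic and geometric means yields $8\alpha xy\le(\alpha+x)(\alpha+y)(x+y)$, and therefore
\begin{equation*}
R_1-R_0=\frac{\alpha xy}{(x+y)(\alpha+x+y)}\le\frac{R_0}{8}.
\end{equation*}
Thus $R_1\le9R/8$, which proves the claim.

\emph{Sharpness.} Let the links $(s,1)$, $(s,2)$, $(1,d)$ and $(2,d)$ have strengths $2w$, $w$, $w$ and $Kw$, and let all other gains be zero. Then $e=0$, $a_1=D_1=2w$, $a_2=b_1=w$ and $b_2=Kw$. The rows $\{s\}$ and $\{s,1\}$ with weights $2/3$ and $1/3$ give $4w/3$ in each of the first two columns. Hence $G(\lambda^p)\le4w/3$ for all $p$.

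On the other hand, use state $\{2\}$ for a fraction $2/K$ of the time, and split the rest equally between $\{1\}$ and $\emptyset$. The two cuts containing relay~$2$ have value at least $2w$. The other two have value at least $\frac32(1-\frac2K)w$. Now (\ref{eq:fixed}) gives (\ref{eq:twosharp}).
\end{IEEEproof}

The extremal network is of the kind for which the mixed protocol was designed: relay~$1$ is better connected to the source and relay~$2$ to the destination. Take $w\ge1$, $K\ge4$ and $p=2/3$. Decode-and-forward at relay~$1$ delivers $2w/3$. Compress-and-forward at relay~$2$, with quantization noise of unit variance, delivers at least $2(w-1)/3$. It needs a rate of at most $2(w+1)/3\le Kw/3$ on the link $(2,d)$. So the mixed protocol is within four bits of $C_\alt$ here, and its asymptotic loss of one ninth is due entirely to the schedule.

\section{Summary and outlook}
We determined the largest high-SNR factor by which the best alternating protocol can be improved. It is $9/8$ for two relays with arbitrary gains. It is $4$ for every $N\ge9$ with generic phases, and it is at most $4$ for smaller $N$. In the worst case, a single additional state realizes asymptotically the whole gain that full-duplex relays could offer.

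Three questions remain open. Theorem~\ref{thm:main} gives little when the gains are tuned so that $\gamma$ is comparable to the capacity, and we do not know whether $\gamma$ can be removed from it. We have not determined the sharp factors for $3\le N\le8$. We also do not know whether $(k-1)/k^2$ is the best guarantee for $k$-rotations with $k\ge3$.

\begin{thebibliography}{99}
\bibitem{vdM} E.~C. van~der Meulen, ``Three-terminal communication channels,'' \emph{Adv. Appl. Probab.}, vol.~3, 1971.
\bibitem{CoverElGamal} T.~Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.
\bibitem{Khojastepour} M.~Khojastepour, A.~Sabharwal, and B.~Aazhang, ``Bounds on achievable rates for general multi-terminal networks with practical constraints,'' in \emph{Proc. IPSN}, 2003.
\bibitem{Kramer} G.~Kramer, ``Models and theory for relay channels with receive constraints,'' in \emph{Proc. 42nd Allerton Conf.}, 2004.
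\bibitem{Oechtering} T.~Oechtering and A.~Sezgin, ``A new cooperative transmission scheme using the space-time delay code,'' in \emph{Proc. ITG Workshop on Smart Antennas}, 2004.
\bibitem{Rankov} B.~Rankov and A.~Wittneben, ``Spectral efficient protocols for half-duplex fading relay channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~25, no.~2, 2007.
\bibitem{Xue} F.~Xue and S.~Sandhu, ``Cooperation in a half-duplex Gaussian diamond relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.
\bibitem{RF} P.~Rost and G.~Fettweis, ``Protocols for half-duplex multiple relay networks,'' arXiv:0712.3576, 2007.
\bibitem{RF2} P.~Rost and G.~Fettweis, ``Protocols and performance limits for half-duplex relay networks,'' arXiv:0907.2309, 2009.
\bibitem{Bagheri} H.~Bagheri, A.~S. Motahari, and A.~K. Khandani, ``On the capacity of the half-duplex diamond channel under fixed scheduling,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014.
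\bibitem{Ozgur} A.~\"Ozg\"ur and S.~Diggavi, ``Approximately achieving Gaussian relay network capacity with lattice codes,'' arXiv:1005.1284, 2010.
\bibitem{CTKS} M.~Cardone, D.~Tuninetti, R.~Knopp, and U.~Salim, ``Gaussian half-duplex relay networks: Improved constant gap and connections with the assignment problem,'' arXiv:1304.5790, 2013.
\bibitem{CTK} M.~Cardone, D.~Tuninetti, and R.~Knopp, ``On the optimality of simple schedules for networks with multiple half-duplex relays,'' arXiv:1412.1993, 2014.
\bibitem{Jain} S.~Jain, S.~Mohajer, and M.~Cardone, ``Best relay selection in Gaussian half-duplex diamond networks,'' arXiv:2001.02851, 2020.
\bibitem{Ezzeldin} Y.~H. Ezzeldin, A.~Sengupta, and C.~Fragouli, ``Wireless network simplification: The performance of routing,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{ElGamalKim} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
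\bibitem{ADT} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{NNC} S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.
\bibitem{Schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Amaudruz} A.~Amaudruz and C.~Fragouli, ``Combinatorial algorithms for wireless information flow,'' in \emph{Proc. ACM-SIAM SODA}, 2009.
\bibitem{Goemans} M.~X. Goemans, S.~Iwata, and R.~Zenklusen, ``A flow model based on polylinking system,'' \emph{Math. Program.}, vol.~135, 2012.
\bibitem{Thomassen} C.~Thomassen, ``Configurations in graphs of large minimum degree, connectivity, or chromatic number,'' \emph{Ann. New York Acad. Sci.}, vol.~555, 1989.
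\end{thebibliography}

\end{document}
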